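# Sublevel sets under limiting qualification conditions: a sharp threshold in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** The qualification condition which characterizes closed epi-Lipschitz sets is studied with the limiting subdifferential in place of the Clarke one. A locally Lipschitz function $g$ on a Hilbert space is shown to be affine and nonconstant, in bi-Hölder coordinates, around any point where the squared distances from the origin to the limiting subdifferentials of $g$ and $-g$ add up to more than the squared Lipschitz modulus. In every dimension at least two this threshold is sharp, even for signed distance functions. Applications are given to regular closed sets of $\mathbb R^n$ whose boundary has positive $\mu$-reach, and to real-valued Lipschitz quotients of Hilbert spaces. In both cases the critical constant is $1/\sqrt2$.

**Keywords** Signed distance function · Limiting subdifferential · Slope · Epi-Lipschitz set · Lasry–Lions regularization · Lipschitz quotient

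**Mathematics Subject Classification** 49J52 · 49J53 · 46T20 · 58C15

## 1 Introduction

Let $S$ be a closed set of a normed space $X$ and let $\bar x\in\operatorname{bdry}S$. In the terminology of Rockafellar [19], $S$ is *epi-Lipschitz* at $\bar x$ when
$$U\cap S+]0,\varepsilon[\,V\subset S$$
for some neighbourhood $U$ of $\bar x$, some $\varepsilon>0$ and some nonempty open set $V$. The set is then a Lipschitz epigraph near $\bar x$, so a change of coordinates turns it into a half-space. Extending work of Cornet and Czarnecki [8], Czarnecki and Thibault detected this property by means of the signed distance function $\Delta_S:=d_S-d_{X\setminus S}$ and the Clarke subdifferential $\partial$.

**Theorem 1.1** [9, Theorem 3.1] *The closed set $S$ is epi-Lipschitz at $\bar x$ if and only if $0\notin\partial\Delta_S(\bar x)$.*

The multiplier rules of [9, Sect. 4] are also stated with the smaller limiting subdifferential $\partial_L$. For the constraints $\Delta_S\le0$ and $\Delta_S=0$, the corresponding qualification conditions are
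$$0\notin\partial_L\Delta_S(\bar x)\quad\text{and}\quad 0\notin\partial_L(-\Delta_S)(\bar x).\tag{1.1}$$
One may therefore ask what becomes of Theorem 1.1. *What do these two limiting subdifferentials say about the shape of $S$? When do they force $S$ to be a half-space in suitable coordinates?*

Condition (1.1) alone is not enough, since it holds at the vertex of a double cone. In Hilbert spaces, the answer is governed by the distances from the origin to the two subdifferentials. Below, $\operatorname{lip}g(\bar x)$ is the infimum of the Lipschitz constants of $g$ on neighbourhoods of $\bar x$.

**Theorem 1.2** *Let $X$ be a real Hilbert space and let $g$ be Lipschitz near $\bar x\in X$, with*
$$d\big(0,\partial_Lg(\bar x)\big)^2+d\big(0,\partial_L(-g)(\bar x)\big)^2>\big(\operatorname{lip}g(\bar x)\big)^2.\tag{1.2}$$
*For each $\gamma\in]0,1/3[$ there are a unit vector $e$ and a homeomorphism $\Phi$, from an open ball centered at $0$ onto an open neighbourhood of $\bar x=\Phi(0)$, such that $\Phi$ and $\Phi^{-1}$ are $\gamma$-Hölder and*
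$$g(\Phi(z))=g(\bar x)+\langle e,z\rangle.$$

In particular, a closed set $S$ of a Hilbert space is a half-space in bi-Hölder coordinates near $\bar x\in\operatorname{bdry}S$ as soon as
$$d\big(0,\partial_L\Delta_S(\bar x)\big)^2+d\big(0,\partial_L(-\Delta_S)(\bar x)\big)^2>1.\tag{1.3}$$
When $\dim X\ge2$, every pair of positive distances giving equality in (1.3) is attained by a set for which the conclusion fails. Moreover, $S$ need not be epi-Lipschitz, even when both distances are equal to $1$.

The closest earlier results known to us are the following. In $\mathbb R^n$, Clarke's inverse function theorem [7] straightens $g$ when $0\notin\partial g(\bar x)$, but (1.2) allows $0\in\partial g(\bar x)$. For Lipschitz quotient maps [1] from the plane to the line, Randrianantoanina [17] described the level sets and Maleva [15] found a sharp bound for the number of their components. The planar symmetric case of our statement on level sets in Sect. 4.2 is essentially due to them, and that description relies on the topology of the plane. For distance functions, lower bounds on the two distances in (1.3) are local forms of the positive $\mu$-reach of Chazal, Cohen-Steiner and Lieutier [6]. For $\mu<1$, the regularity results we know in that theory concern the offsets of a set rather than the set itself (see [4] for a recent account). Finally, the role of the right angle in (1.3) is reminiscent of the sphere theorem of Grove and Shiohama [11].

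As in Reifenberg's disc theorem [18] (see [10] for finite-dimensional sets in Banach spaces), we obtain $\Phi$ by following smooth approximations through all scales. That method requires a small flatness parameter, and none is available here. We construct instead functions $w(t,\cdot)$ which tend to a multiple of $g$ as $t\downarrow0$ and satisfy, up to factors close to $1$,
$$\operatorname{Lip}\big(\nabla w(t,\cdot)\big)\le\frac1t,\qquad|\partial_tw|\le\frac12\|\nabla w\|^2.$$
Down to scale $t$, the normal motion of their level sets distorts distances by about $t^{-1/2}$ at most, while the remaining displacement is at most $t$. Hence distinct points cannot merge. The functions $w(t,\cdot)$ are built from the regularization of Lasry and Lions [14] and from Bernard's proof [3] of Ilmanen's insertion lemma.

Section 2 translates the conditions in terms of slopes and gives the examples. Theorem 1.2 is proved in Sect. 3. The applications, including a global version of the theorem, are in Sect. 4.

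## 2 Tangential and topological properties under slope conditions

All spaces are real. Open and closed balls are written $B(x,r)$ and $B[x,r]$, and $S^c:=X\setminus S$. For $g$ Lipschitz near a point $\bar x$ of a Banach space, the *ascent and descent slopes* and their lower limits are
$$|\nabla^\pm g|(x):=\limsup_{y\to x}\frac{\max\{\pm(g(y)-g(x)),0\}}{\|y-x\|},\qquad \sigma^\pm(g;\bar x):=\lim_{r\downarrow0}\ \inf_{B(\bar x,r)}|\nabla^\pm g|.$$
Clearly $\sigma^\pm(g;\bar x)\le\operatorname{lip}g(\bar x)$. In a Hilbert space, $\partial_Lg(\bar x)$ consists of the weak limits of sequences of Fréchet subgradients of $g$ at points tending to $\bar x$.

The first two lemmas are standard (see [13]). We include their short proofs.

**Lemma 2.1** *Let $g$ be Lipschitz on a ball $B[x,r]$ of a Banach space and let $\mu>0$. Assume that $|\nabla^+g|(y)\ge\mu$ for all $y\in B(x,r)$ with $g(y)\ge g(x)$. Then $\sup_{B[x,r]}g\ge g(x)+\mu r$.*

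*Proof* Let $0<\mu'<\mu$. Ekeland's principle gives $y\in B[x,r]$ such that $g(y)\ge g(x)+\mu'\|y-x\|$ and $g\le g(y)+\mu'\|\cdot-y\|$ on $B[x,r]$. By assumption, $y$ cannot lie in the open ball. Thus $g(y)\ge g(x)+\mu'r$. □

**Lemma 2.2** *If $g$ is Lipschitz near a point $\bar x$ of a Hilbert space, then*
$$d\big(0,\partial_Lg(\bar x)\big)\le\sigma^-(g;\bar x),\qquad d\big(0,\partial_L(-g)(\bar x)\big)\le\sigma^+(g;\bar x),$$
*with equalities in finite dimensions.*

*Proof* It is enough to treat the first inequality. Let $c>\sigma^-(g;\bar x)$. There are points $x_n\to\bar x$ such that $x_n$ minimizes $g+c\|\cdot-x_n\|$ locally. By the fuzzy sum rule [16, Theorem 2.33], $g$ has a Fréchet subgradient of norm at most $c+1/n$ at some point of $B(x_n,1/n)$. A weakly convergent subsequence yields an element of $\partial_Lg(\bar x)$ of norm at most $c$. Conversely, every Fréchet subgradient at $x$ has norm at least $|\nabla^-g|(x)$, which gives the equality in finite dimensions. □

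Positivity of the two slopes is enough for the tangential properties established for epi-Lipschitz sets in [9, Proposition 2.3 and Corollary 2.2]. Recall from [7] that $v$ lies in the Clarke tangent cone $T(C;\bar x)$ if and only if the Clarke derivative satisfies $d_C^o(\bar x;v)\le0$. Equivalently, $d_C(x_n+t_nv)/t_n\to0$ whenever $C\ni x_n\to\bar x$ and $t_n\downarrow0$.

**Proposition 2.1** *Let $g$ be Lipschitz near a point $\bar x$ of a Banach space, with $g(\bar x)=0$ and $\sigma^\pm(g;\bar x)>0$. Let $S$ coincide with $\{g\le0\}$ near $\bar x$. Then*
$$T(S^c\cup\{\bar x\};\bar x)=-T(S;\bar x),$$
*and $T(\operatorname{bdry}S;\bar x)$ is a closed vector subspace.*

*Proof* Put $S':=S^c\cup\{\bar x\}$. Lemma 2.1 and the Lipschitz property give $c>0$ with the following property: for $x\in S'$ near $\bar x$ and $r$ small, some $y\in B[x,r]$ satisfies $d_S(y)\ge cr$. The same holds with $S$ and $S'$ exchanged. In particular $\bar x\in\operatorname{bdry}S$.

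Take $v\in T(S;\bar x)$, $S'\ni x_n\to\bar x$, $t_n\downarrow0$ and $\eta>0$. For large $n$ choose $y_n\in B[x_n,\eta t_n]$ with $d_S(y_n)\ge c\eta t_n$. Since $d_S^o(\bar x;v)\le0$,
$$d_S(y_n-t_nv)\ge d_S(y_n)-o(t_n)>0$$
for large $n$. Hence $d_{S'}(x_n-t_nv)\le\eta t_n$, and so $-v\in T(S';\bar x)$. The other inclusion is symmetric. The last assertion follows from the equality $T(\operatorname{bdry}S;\bar x)=T(S;\bar x)\cap T(S';\bar x)$ of [9, Proposition 2.5]. □

For the signed distance function, the slopes can be computed away from the boundary.

**Lemma 2.3** *Let $S=\operatorname{cl}(\operatorname{int}S)$ in a Banach space, let $M:=\operatorname{bdry}S$ and let $\bar x\in M$. Then*
$$\sigma^+(\Delta_S;\bar x)=\liminf_{S^c\ni x\to\bar x}|\nabla^+d_M|(x),\qquad\sigma^-(\Delta_S;\bar x)=\liminf_{\operatorname{int}S\ni x\to\bar x}|\nabla^+d_M|(x).$$

*Proof* We have $\Delta_S=d_M$ on $S^c$ and $\Delta_S=-d_M$ on $S$, so the inequalities $\le$ are clear. Let $\mu>0$ be smaller than the first lower limit. On $\operatorname{int}S$ we have $|\nabla^+\Delta_S|=1\ge\mu$, as one sees by moving towards almost nearest points of $M$. For $x\in S^c$ near $\bar x$ and $r$ small, Lemma 2.1 gives
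$$\sup_{B[x,r]}\Delta_S\ge\Delta_S(x)+\mu r.$$
By continuity this extends to the points $x\in M$ near $\bar x$, where it implies $|\nabla^+\Delta_S|(x)\ge\mu$. This proves the first equality. The second is obtained in the same way, using $M\subset\operatorname{cl}(\operatorname{int}S)$. □

The topological properties of epi-Lipschitz sets do not follow from positivity of the slopes. The next three examples delimit what can be expected.

*Example 2.1 (The threshold cannot be lowered)* Let $x_1,x_2$ be two orthonormal coordinates on a Hilbert space, and let $\mu_\pm>0$ with $\mu_+^2+\mu_-^2=1$. Put $S:=\{\mu_+|x_1|\le\mu_-|x_2|\}$. Its boundary is the union of two hyperplanes, and
$$\Delta_S(x)=\mu_+|x_1|-\mu_-|x_2|.$$
In the plane of these coordinates, $\partial_L\Delta_S(0)=[-\mu_+,\mu_+]\times\{\pm\mu_-\}$ and $\partial_L(-\Delta_S)(0)=\{\pm\mu_+\}\times[-\mu_-,\mu_-]$. So equality holds in (1.3) at $0$. Likewise, the minimum of $|\nabla^\pm\Delta_S|$ over $X$ is $\mu_\pm$, attained at $0$. For every neighbourhood $U$ of $0$, the set $U\setminus S$ is disconnected by the sign of $x_1$. Thus no homeomorphism turns $S$ into a half-space near $0$.

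*Example 2.2 (The norm matters)* In $\mathbb R^2$ with the maximum norm, let $S:=\{x_1x_2\le0\}$. Then $\Delta_S(x)=\operatorname{sgn}(x_1x_2)\min\{|x_1|,|x_2|\}$, and both slopes equal $1$ everywhere. The boundary is again a cross. So no lower bound on the two slopes suffices in all normed spaces.

*Example 2.3 (The set need not be epi-Lipschitz)* In polar coordinates on the disc $r\le1/2$ of the Euclidean plane, let
$$g:=r\sin\big(\varphi-\log\log(1/r)\big),\qquad g(0):=0.$$
Let $S$ be the part of the disc where $g\le0$, and let $M:=\operatorname{bdry}S$. Every ray from $0$ meets $S^c$ arbitrarily near $0$, so $S$ is not epi-Lipschitz at $0$. We show that, nevertheless, $\sigma^\pm(\Delta_S;0)=1$.

We have $\|\nabla g(x)\|\to1$ as $x\to0$, and $|\nabla^\pm g|(0)=1$. Hence $\sigma^\pm(g;0)=\operatorname{lip}g(0)=1$. Together with Lemma 2.1, this gives $|g(x)|=(1+o(1))d_M(x)$ as $x\to0$. Let $x\notin M$ and $d:=d_M(x)$. By the same lemma, some $z\in B[x,d]$ satisfies $d_M(z)\ge(2-o(1))d$. The function $d_M^2-\|\cdot-x\|^2$ is concave, being an infimum of affine functions. Therefore
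$$d_M^2\big(x+\theta(z-x)\big)\ge d^2+\theta\,(2-o(1))\,d^2\quad\text{for all }\theta\in[0,1].$$
Letting $\theta\downarrow0$ gives $|\nabla^+d_M|(x)\ge1-o(1)$, and Lemma 2.3 applies. By Lemma 2.2, both distances in (1.3) equal $1$.

## 3 Representations of sublevel sets as half-spaces

In this section $X$ is a Hilbert space. For a $1$-Lipschitz function $u:X\to\mathbb R$ and $t>0$, put
$$P_tu(x):=\sup_y\Big(u(y)-\frac{\|x-y\|^2}{2t}\Big),\qquad Q_tu(x):=\inf_y\Big(u(y)+\frac{\|x-y\|^2}{2t}\Big).$$
These functions are again $1$-Lipschitz. Both families of operators are semigroups, preserve the order and commute with the addition of constants. Moreover,
$$u-t/2\le Q_tu\le u\le P_tu\le u+t/2.\tag{3.1}$$
Only the points $y\in B(x,2t)$ matter in the definitions. So, for $1$-Lipschitz $u$ and $v$,
$$u\le v\text{ on }B(x,2t)\ \Longrightarrow\ P_tu(x)\le P_tv(x)\ \text{ and }\ Q_tu(x)\le Q_tv(x).\tag{3.2}$$

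We call $u$ *$t$-convex* if $u+\|\cdot\|^2/(2t)$ is convex, *$t$-concave* if $-u$ is $t$-convex, and *$t$-smooth* if it is both. Each property persists when $t$ decreases. A continuous $t$-smooth function is differentiable with $(1/t)$-Lipschitz gradient, and
$$|u(y)-u(x)-\langle\nabla u(x),y-x\rangle|\le\frac{\|y-x\|^2}{2t}\tag{3.3}$$
(see [2, Theorem 18.15] and [3]). The following facts come from [3, 14].

**Lemma 3.1** *Let $u$ be $1$-Lipschitz and let $0<\tau<t$.*

(a) *$P_tu$ is $t$-convex and $Q_tP_tu\ge u$. If $u$ is $t$-concave, then $Q_tP_tu=u$.*

(b) *If $u$ is $t$-convex, then $Q_\tau u$ is $(t-\tau)$-convex.*

(c) *If $u$ is $t$-convex, then $Q_tP_tu$ is $t$-smooth.*

*The dual assertions, obtained by changing $u$ into $-u$, also hold.*

*Proof* (a) The first two assertions follow from the definitions. If $u$ is $t$-concave, then for each $x$ there is $p$ such that $u(y)\le u(x)+\langle p,y-x\rangle+\|y-x\|^2/(2t)$ for all $y$. This means that
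$$P_tu(x-tp)\le u(x)-t\|p\|^2/2,\tag{3.4}$$
whence $Q_tP_tu(x)\le u(x)$.

(b) The quadratic form
$$q(x,y):=\frac{\|x-y\|^2}{2\tau}+\frac{\|x\|^2}{2(t-\tau)}-\frac{\|y\|^2}{2t}$$
is nonnegative by the Cauchy–Schwarz inequality, hence convex. So $Q_\tau u(x)+\|x\|^2/(2(t-\tau))$ is the infimum over $y$ of the jointly convex function $u(y)+\|y\|^2/(2t)+q(x,y)$. It is therefore convex.

(c) By the dual of (a), $Q_tP_tu$ is $t$-concave and $u=P_tQ_tu$. Thus $P_tu=P_{2t}Q_tu$ is $2t$-convex, and $Q_tP_tu$ is $t$-convex by (b). □

Fix $\bar x\in X$ and write $B_r:=B(\bar x,r)$, with $B_\infty=X$ and $B_r=\emptyset$ for $r\le0$. The next two propositions are proved under the following assumption.

**(H)** The function $f:X\to\mathbb R$ is $1$-Lipschitz and satisfies $|\nabla^\pm f|\ge\mu_\pm$ on $B_R$, where $R\in]0,\infty]$, $\mu_\pm\in]0,1]$ and $\varepsilon:=\mu_+^2+\mu_-^2-1>0$.

We begin with the smooth approximations. The constant in (c) is the essential point.

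**Proposition 3.1** *Assume* (H). *Let $t_0>0$, $\lambda\in]0,1[$, $t_k:=\lambda^kt_0$ and $\rho:=R-15t_0/(1-\lambda)$. There are $1$-Lipschitz $t_k$-smooth functions $u_k:X\to\mathbb R$, $k\ge0$, such that on $B_\rho$:*

(a) $|u_k-f|\le2t_k$;

(b) $\|\nabla u_k\|\ge\varepsilon/2$;

(c) $|u_{k+1}-u_k|\le\dfrac{t_k-t_{k+1}}{2\lambda}\,\|\nabla u_k\|^2$;

(d) $\|\nabla u_{k+1}-\nabla u_k\|\le2\sqrt{(1-\lambda)/\lambda}$.

*Proof* Put $c_\pm:=\mu_\pm^2-\varepsilon/2$, so that $c_\pm\in[0,1]$ and $c_++c_-=1$. For $t>0$ define
$$a_t:=P_{2t}f-c_+t,\qquad b_t:=Q_{2t}f+c_-t,\qquad\alpha_t:=Q_ta_t,\qquad\beta_t:=P_tb_t.$$
By Lemma 3.1, the functions $\alpha_t$ and $\beta_t$ are $t$-smooth, and
$$P_t\alpha_t=a_t,\qquad Q_t\beta_t=b_t.\tag{3.5}$$
They will serve as lower and upper obstacles.

**Claim 1.** *One has $f-2t\le\alpha_t\le\beta_t\le f+2t$ on $X$.*

The outer inequalities follow from (3.1). By (3.1) and $c_++c_-=1$, we also have $a_t\le f+c_-t$. Applying $Q_{2t}$ gives $Q_t\alpha_t\le b_t$. As $\alpha_t$ is $t$-convex, $\alpha_t=P_tQ_t\alpha_t\le P_tb_t=\beta_t$.

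**Claim 2.** *Let $0<s<t$ and $\tau:=t-s$. On $B_{R-6t}$ one has*
$$a_t\ge f+\varepsilon t/2,\qquad b_t\le f-\varepsilon t/2,\tag{3.6}$$
$$\alpha_s\le P_\tau\alpha_t,\qquad Q_\tau\beta_t\le\beta_s.\tag{3.7}$$

For any $\theta>0$, Lemma 2.1 with radius $2\mu_+\theta$ yields
$$P_{2\theta}f\ge f+2\mu_+^2\theta-\mu_+^2\theta=f+\mu_+^2\theta\quad\text{on }B_{R-2\theta}.$$
With $\theta=t$, this is the first inequality of (3.6). Now take $\theta=\tau$ and apply $P_{2s}$. By (3.2) we get $a_t\ge a_s+\varepsilon\tau/2\ge a_s$ on $B_{R-4t}$. The function $P_\tau\alpha_t$ is $s$-concave by the dual of Lemma 3.1(b). Hence (3.2), (3.5) and Lemma 3.1(a) give, on $B_{R-6t}$,
$$\alpha_s=Q_sa_s\le Q_sa_t=Q_sP_s(P_\tau\alpha_t)=P_\tau\alpha_t.$$
The other two inequalities follow by changing $f$ into $-f$.

Put $R_0:=R-6t_0$ and $R_{k+1}:=R_k-6t_k$. Then $R_k\ge\rho+3t_0$ for all $k$.

**Claim 3.** *There are $1$-Lipschitz $t_k$-smooth functions $u_k$ such that $u_k\ge\alpha_{t_k}$ on $X$, $u_k\le\beta_{t_k}$ on $B_{R_k}$, and*
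$$Q_{t_k-t_{k+1}}u_k\le u_{k+1}\le P_{t_k-t_{k+1}}u_k\quad\text{on }B_{R_{k+1}}.\tag{3.8}$$

Start with $u_0:=\alpha_{t_0}$. Suppose $u_k$ is constructed, and write $t:=t_k$, $s:=t_{k+1}$, $\tau:=t-s$. Consider
$$v:=\max\{\alpha_s,Q_\tau u_k\},\qquad v':=\min\{\beta_s,P_\tau u_k\}.$$
By Lemma 3.1(b) and its dual, $v$ is $s$-convex and $v'$ is $s$-concave. We have $\alpha_s\le\beta_s$ and $Q_\tau u_k\le P_\tau u_k$ everywhere. On $B_{R_k-2t}$, (3.7), (3.2) and the induction hypothesis give
$$\alpha_s\le P_\tau\alpha_t\le P_\tau u_k,\qquad Q_\tau u_k\le Q_\tau\beta_t\le\beta_s.$$
These four inequalities show that $v\le v'$ on $B_{R_k-2t}$.

Define $u_{k+1}:=Q_sP_sv$. By Lemma 3.1 it is $s$-smooth, and $u_{k+1}\ge v$ on $X$. Using (3.2) twice, we get $u_{k+1}\le Q_sP_sv'=v'$ on $B_{R_k-2t-4s}$. This ball contains $B_{R_{k+1}}$, so the claim is proved.

We now check (a)–(d), with $t,s,\tau$ as above. Assertion (a) follows from Claims 1 and 3. Fix $x\in B_\rho$ and put $p:=\nabla u_k(x)$, so $\|p\|\le1$. By (3.6), (3.5), Claim 3 and (3.4),
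$$f(x-tp)+\varepsilon t/2\le a_t(x-tp)\le P_tu_k(x-tp)\le u_k(x).$$
Since $B(x+tp,2t)\subset B_{R_k}$, we have in the same way
$$u_k(x)\le Q_tu_k(x+tp)\le b_t(x+tp)\le f(x+tp)-\varepsilon t/2.$$
Thus $\varepsilon t\le f(x+tp)-f(x-tp)\le2t\|p\|$, which is (b).

By (3.3),
$$P_\tau u_k(x)-u_k(x)\le\sup_z\Big(\langle p,z\rangle-\frac{s}{2t\tau}\|z\|^2\Big)=\frac{\tau}{2\lambda}\|p\|^2.$$
The same bound holds for $u_k(x)-Q_\tau u_k(x)$, so (c) follows from (3.8).

Finally, let $\phi:=u_{k+1}-u_k$. By (3.8) and (3.1), $|\phi|\le\tau/2$ on $B[x,t_0]$. For $\|z\|=\sqrt{\tau s}\le t_0$, inequality (3.3) then gives $\langle\nabla\phi(x),z\rangle\le\tau+\|z\|^2/s=2\tau$. Hence $\|\nabla\phi(x)\|\le2\sqrt{\tau/s}$, which is (d). □

We next follow the level sets of these functions down to scale zero.

**Proposition 3.2** *Assume* (H) *and let $\gamma\in[3/10,1/3[$. There is a constant $K$, depending only on $\varepsilon$ and $\gamma$, with the following property. For each $t_0\in]0,R/K[$ there are a $1$-Lipschitz $t_0$-smooth function $u$ on $X$, an open set $U$ (equal to $X$ if $R=\infty$) and a homeomorphism $h:U\to B_{R-Kt_0}$ such that*
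$$f(h(x))=u(x),\qquad\|\nabla u(x)\|\ge\varepsilon/2,\qquad\|h(x)-x\|\le t_0\qquad(x\in U).$$
*Moreover, both $F=h$ and $F=h^{-1}$ satisfy, on their domains,*
$$\|F(x)-F(x')\|\le Kt_0^{1-\gamma}\|x-x'\|^\gamma\quad\text{whenever }\|x-x'\|\le t_0.\tag{3.9}$$

*Proof* Define $\kappa\in]1/2,2/3]$ by $\gamma(1+\kappa)=1/2$, and note that $\gamma\le1-\kappa$. Choose $\lambda<1$ so close to $1$ that $\eta:=2\sqrt{(1-\lambda)/\lambda}$ satisfies
$$\eta<\varepsilon/2,\qquad2\kappa\lambda^2(1-2\eta/\varepsilon)^2\ge1.$$
Put
$$A:=\frac{4\kappa}{2\kappa-1},\qquad K:=2+\max\Big\{\frac{15}{1-\lambda},\sqrt{9+A}\Big\}.$$
Take $u_k$ and $\rho$ from Proposition 3.1 and set $u:=u_0$.

Let $w(t,x)$ be affine in $t$ on each interval $[t_{k+1},t_k]$, with $w(t_k,\cdot)=u_k$. Then $w(t,\cdot)$ is $1$-Lipschitz and $\lambda t$-smooth. It tends to $f$ uniformly on $B_\rho$ as $t\downarrow0$. On $[t_{k+1},t_k]\times B_\rho$, assertions (b) and (d) give
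$$\|\nabla w\|\ge(1-2\eta/\varepsilon)\|\nabla u_k\|\ge\varepsilon/2-\eta>0.$$
By (c) and the choice of $\lambda$, the function $m:=\partial_tw/\|\nabla w\|^2$ therefore satisfies $|m|\le\kappa\lambda$ there.

Consider the equation
$$\dot x(t)=-m(t,x(t))\,\nabla w(t,x(t)).$$
On each set $[t_{k+1},t_k]\times B_\rho$, its right-hand side is continuous, Lipschitz in $x$, and of norm at most $1$. We solve it interval by interval. Through each point of $]0,t_0]\times B_{\rho-t_0}$ there passes a unique trajectory defined on $]0,t_0]$. This trajectory is $1$-Lipschitz, and $w(t,x(t))$ is constant along it.

For $x\in B_{\rho-t_0}$, let $h(x)$ be the limit as $t\downarrow0$ of the trajectory with $x(t_0)=x$. Then
$$\|h(x)-x(t)\|\le t,\qquad f(h(x))=u(x).$$

Take two such trajectories, starting from $x$ and $x'$, and put
$$d:=\|x-x'\|,\qquad d':=\|h(x)-h(x')\|,\qquad\delta:=|u(x)-u(x')|.$$
Since $u=f\circ h$, and both $u$ and $f$ are $1$-Lipschitz, $\delta\le\min\{d,d'\}$. Let $D(t):=\|x(t)-x'(t)\|^2$ and $E(t):=D(t)+A\delta t$.

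**Claim 1.** *For all $s\in]0,t_0]$, one has $E(s)\le(t_0/s)^{2\kappa}E(t_0)$ and $E(t_0)\le(t_0/s)^{2\kappa}E(s)$.*

The values of $w(t,\cdot)$ at $x(t)$ and $x'(t)$ differ by $\delta$. So (3.3) gives
$$|\langle\nabla w(t,x(t)),x'(t)-x(t)\rangle|\le\delta+\frac{D(t)}{2\lambda t},$$
and the same holds for the gradient at $x'(t)$. As $|m|\le\kappa\lambda$, we get $|\dot D|\le4\kappa\delta+2\kappa D/t$ except at the times $t_k$. Since $4\kappa+A=2\kappa A$, it follows that $|\dot E|\le2\kappa E/t$. Integration proves the claim.

**Claim 2.** *The map $h$ is injective, and $h$ and $h^{-1}$ satisfy* (3.9).

Suppose $0<d\le t_0$ and take $s:=t_0(d/t_0)^\gamma$. We have $E(t_0)\le(1+A)dt_0$. Using Claim 1 and $1/2-\kappa\gamma=\gamma$,
$$d'\le2s+\sqrt{E(s)}\le2s+(t_0/s)^\kappa\sqrt{(1+A)dt_0}=\big(2+\sqrt{1+A}\big)s.$$
This is (3.9) for $h$.

Suppose now $d'\le t_0$, and let $s>0$ with $d'\le s\le t_0$. Then $D(s)\le9s^2$ and $\delta\le s$, so $E(s)\le(9+A)s^2$. By Claim 1,
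$$d\le\sqrt{9+A}\;t_0(s/t_0)^{1-\kappa}\le Kt_0(s/t_0)^\gamma.$$
If $d'=0$, letting $s\downarrow0$ gives $d=0$. Otherwise, the choice $s=d'$ gives (3.9) for $h^{-1}$.

**Claim 3.** *The range of $h$ contains $B_{\rho-2t_0}$.*

Let $y$ be in this ball. Let $x_k$ be the position at time $t_0$ of the trajectory through $(t_k,y)$. Then $x_k\in B[y,t_0]\subset B_{\rho-t_0}$ and $\|h(x_k)-y\|\le t_k$. By Claim 2, $(x_k)$ is a Cauchy sequence. Its limit $x\in B[y,t_0]$ satisfies $h(x)=y$.

Since $B_{R-Kt_0}\subset B_{\rho-2t_0}$, it remains to restrict $h$ to the open set $U:=h^{-1}(B_{R-Kt_0})$. □

We can now establish the local representation. In view of Lemma 2.2, it contains Theorem 1.2.

**Theorem 3.1** *Let $g$ be Lipschitz near a point $\bar x$ of a Hilbert space, with*
$$\sigma^+(g;\bar x)^2+\sigma^-(g;\bar x)^2>\big(\operatorname{lip}g(\bar x)\big)^2.\tag{3.10}$$
*Then the conclusion of Theorem 1.2 holds.*

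*Proof* We may suppose $\gamma\ge3/10$. Both numbers $\sigma^\pm(g;\bar x)$ are positive, because neither exceeds $\operatorname{lip}g(\bar x)$. Choose $L>\operatorname{lip}g(\bar x)$ and $0<\mu_\pm<\sigma^\pm(g;\bar x)/L$ with $\mu_+^2+\mu_-^2>1$. On a small ball $B_R$, the function $g/L$ is $1$-Lipschitz and its slopes are at least $\mu_\pm$. Any $1$-Lipschitz extension $f$ of it to $X$ satisfies (H).

Apply Proposition 3.2 and put $x_0:=h^{-1}(\bar x)$. The function $g\circ h=Lu$ is of class $C^1$, with nonzero gradient at $x_0$. The inverse function theorem gives a unit vector $e$ and a bi-Lipschitz diffeomorphism $\Theta$, from a small ball centered at $0$ onto a neighbourhood of $x_0=\Theta(0)$ in $U$, such that $Lu(\Theta(z))=g(\bar x)+\langle e,z\rangle$. The map $\Phi:=h\circ\Theta$ has the required properties. □

**Corollary 3.1** *Let $S$ be a closed set of a Hilbert space and let $\bar x\in\operatorname{bdry}S$. Assume* (1.3)*, or more generally $\sigma^+(\Delta_S;\bar x)^2+\sigma^-(\Delta_S;\bar x)^2>1$. Then, for each $\gamma\in]0,1/3[$, there are bi-$\gamma$-Hölder coordinates near $\bar x$ in which $S$ is a closed half-space and $\operatorname{bdry}S$ is its bounding hyperplane.*

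*Proof* The function $\Delta_S$ is $1$-Lipschitz, with $S=\{\Delta_S\le0\}$ and $\operatorname{bdry}S=\{\Delta_S=0\}$. Apply Theorem 3.1. □

*Remark 3.1* Up to a change of inner product, Theorem 3.1 covers every closed epi-Lipschitz set of a Hilbert space. Near a boundary point, such a set is $\{g\le0\}$ with $g(y+rv)=\phi(y)-r$, where $X=Y\oplus\mathbb Rv$, $Y$ is a closed hyperplane and $\phi$ is $\ell$-Lipschitz. Take $k>\ell$ and the norm $(k^2\|y\|^2+r^2)^{1/2}$. Then $\sigma^\pm(g;\bar x)\ge1$ and $(\operatorname{lip}g(\bar x))^2\le1+\ell^2/k^2<2$. By Example 2.3, the class of sets covered is strictly larger. □

## 4 Applications to μ-reach and Lipschitz quotients, and perspectives

### 4.1 Boundaries with positive μ-reach

Let $M\subset\mathbb R^n$ be closed and nonempty. For $x\notin M$, the slope $|\nabla^+d_M|(x)$ is the norm of the generalized gradient of $d_M$ used in [4, 6]. Indeed, both are equal to the distance from $x$ to the convex hull of its nearest points in $M$, divided by $d_M(x)$. The set $M$ has *positive $\mu$-reach* when this quantity is at least $\mu$ on $\{0<d_M<r\}$ for some $r>0$.

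**Proposition 4.1** *Let $S=\operatorname{cl}(\operatorname{int}S)\subset\mathbb R^n$, and assume that $\operatorname{bdry}S$ has positive $\mu$-reach for some $\mu>1/\sqrt2$. Then $S$ is a topological manifold with boundary, and $\operatorname{bdry}S$ is a locally flat hypersurface with bi-Hölder charts. For $n\ge2$, this fails with $\mu=1/\sqrt2$.*

*Proof* By Lemma 2.3, $\sigma^\pm(\Delta_S;\bar x)\ge\mu$ at every boundary point, so Corollary 3.1 applies. The last assertion is Example 2.1 with $\mu_+=\mu_-$. □

*Remark 4.1* Close up the double spiral $\{g=0\}$ of Example 2.3 into a Jordan curve which is smooth away from the origin. This compact curve is not of class $C^1$, and it has positive $\mu$-reach for every $\mu<1$. Such an example is asked for in [4, Sect. 1]. □

### 4.2 Real-valued Lipschitz quotients

When the slope bounds hold on the whole space, the representation is global.

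**Theorem 4.1** *Let $f$ be an $L$-Lipschitz function on a Hilbert space $X$, with $|\nabla^\pm f|\ge\mu_\pm>0$ on $X$ and $\mu_+^2+\mu_-^2>L^2$. Then there are a unit vector $e$ and a homeomorphism $\Phi$ of $X$ onto itself such that $f\circ\Phi=\langle e,\cdot\rangle$.*

*Proof* We may suppose $L=1$. Apply Proposition 3.2 with $R=\infty$, $\gamma=3/10$ and any $t_0>0$. The vector field $\nabla u/\|\nabla u\|^2$ is bounded and Lipschitz. Its flow is a homeomorphism of $u^{-1}(0)\times\mathbb R$ onto $X$ which turns $u$ into the second projection. Using $h$, we obtain the same statement for $f$ and $M:=f^{-1}(0)$. It remains to prove that $M$ is homeomorphic to a closed hyperplane of $X$.

The set $M$ is homeomorphic to $u^{-1}(0)$, so it is a metrizable manifold modelled on such a hyperplane. It is contractible, because $M\times\mathbb R$ is. This settles the case $\dim X=1$. It also settles the infinite-dimensional case, since connected metrizable manifolds modelled on the same infinite-dimensional Hilbert space are homeomorphic when they have the same homotopy type [12].

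Let $2\le\dim X=n<\infty$. By Brown's theorem [5], an increasing union of a sequence of open $(n-1)$-cells is an open $(n-1)$-cell. So it suffices to show that each set $M\cap B(y_0,r)$, with $y_0\in M$, lies in a bounded open cell of $M$.

Take $t_0\ge r$, with the corresponding $u$ and $h$. Put $x_0:=h^{-1}(y_0)$, $p:=\nabla u(x_0)$ and
$$\Psi(x):=x-x_0+\big(u(x)-\langle p,x-x_0\rangle\big)\frac{p}{\|p\|^2},\qquad x\in B(x_0,\varepsilon t_0/4).$$
Then $\Psi(x_0)=0$, $\langle p,\Psi(x)\rangle=u(x)$, and $\Psi-\mathrm{Id}$ is $\frac12$-Lipschitz. Hence $\Psi$ is a homeomorphism onto an open set containing $W:=B(0,\varepsilon t_0/8)$, and it maps $B(x_0,\varepsilon t_0/12)$ into $W$. Thus $h\big(\Psi^{-1}(W\cap p^\perp)\big)$ is a bounded open cell of $M$. By (3.9), it contains $M\cap B(y_0,r)$ as soon as $Kt_0^{1-\gamma}r^\gamma<\varepsilon t_0/12$. This holds for large $t_0$, because $K$ does not depend on $t_0$. □

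An $L$-Lipschitz function $f:X\to\mathbb R$ is a *Lipschitz quotient* with co-Lipschitz constant $c>0$ when $f(B(x,r))\supset\,]f(x)-cr,f(x)+cr[$ for all $x$ and $r>0$. Both of its slopes are then at least $c$, which gives the following corollary.

**Corollary 4.1** *A real-valued Lipschitz quotient of a Hilbert space with $c/L>1/\sqrt2$ is the composition of a homeomorphism of the space with a continuous linear functional. In particular, each of its level sets is homeomorphic to a hyperplane.*

The function $|x_1|-|x_2|$ has $c=1$ and $L=\sqrt2$. So the constant is sharp in every dimension at least two.

### 4.3 Perspectives

We do not know whether the bound $1/3$ on the Hölder exponent is optimal. The proof also depends on the quadratic structure of the norm, through Lemma 3.1, and Example 2.2 shows that some assumption on the norm is needed. It remains to determine which Banach spaces admit a threshold of this kind, and how its value depends on the geometry of the unit ball.
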